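\documentclass[aps,prl,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\title{Local emergence of the Scrooge ensemble in two-dimensional\\ constant-depth random circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measuring most of a many-body quantum state is expected to leave the rest in a Scrooge-random state. We prove this for two-dimensional Haar-random brickwork circuits of any fixed depth $D\geq7$ and any local dimension, for every fixed finite region of a torus in the thermodynamic limit. This establishes a finite-region form of the Scrooge hypothesis of Liu, McGinley, Schuster and Gosset, with vanishing additive error but no rate. As a consequence, the average conditional mutual information between the outputs of two regions has only two possible limits as the system size, the separation and the region sizes grow in turn. It is $0.61$ bits if measurement-induced entanglement is long-ranged, and zero otherwise. The proof adapts the Aizenman--Wehr argument for disordered magnets and uses no replicas.
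\end{abstract}

\maketitle

When part of an entangled state is measured, the remainder collapses to a random pure state. The distribution of this state, called the projected ensemble, is believed to be universal in generic systems~\cite{cotler,mark}. Once the readily predictable features of the state are fixed, it should be as random as possible. The distribution with this property is the Scrooge ensemble~\cite{jrw,gap}.

McGinley and Schuster derived a detailed list of the properties of Scrooge-random many-body states~\cite{ms}. One of them is a quantized conditional mutual information (CMI) of $0.61$ bits between the outputs of distant regions. They proposed this value as an experimental signature, and asked when the ensemble emerges and whether it describes measurement-induced phases.

Rigorous answers have so far needed special input. One can assume that the global state or the measurement basis is already random~\cite{gap2} or drawn from a design~\cite{mok}, that the state is invariant under global unitaries within spectral blocks~\cite{wang}, or that the dynamics is exactly solvable~\cite{hochoi}. A shallow random circuit has none of these properties. In two dimensions, its output nevertheless develops long-range entanglement under measurement once the depth exceeds a constant~\cite{napp,bao,benewatts,mhm}. Liu, McGinley, Schuster and Gosset conjectured that the resulting states are Scrooge-random, on the basis of a replica calculation and Clifford numerics~\cite{liu}.

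In this work we prove this \emph{Scrooge hypothesis} for fixed finite regions in the thermodynamic limit. We treat Haar-random brickwork circuits of any depth $D\geq7$, including circuits on qubits. There are three results.

First, we identify the limiting projected ensemble of a typical individual circuit. It is a mixture of Scrooge ensembles whose background states are fixed by nearby gates and outcomes.

Second, we remove the mixture. Conditioning on any set of outcomes that contains a thick collar around the region, and omits one large distant square, leaves approximately a single Scrooge ensemble.

Third, we show that the signature proposed in~\cite{ms} is an exact order parameter. The limiting CMI is either $0$ or $0.61$ bits. No intermediate value occurs, even at a critical depth.

\emph{Background.}---The Scrooge ensemble $\Sc_\rho$ of a density matrix $\rho$ is obtained by drawing a complex Gaussian vector $z$ with covariance $\rho$, weighting it by $\|z\|^2$, and normalizing it~\cite{jrw,gap}. We compare ensembles using the Wasserstein distance
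\begin{equation}
\dW(\mu,\nu)=\sup_f|\mu(f)-\nu(f)|,
\end{equation}
where $\mu(f)$ is the average of $f$, and $f$ ranges over functions that are $1$-Lipschitz in trace distance. If $\dW(\mu,\Sc_\rho)\leq\varepsilon$, then $\mu$ is a Scrooge $k$-design with additive error $2k\varepsilon$ for every $k$.

Qudits of dimension $q\geq2$ occupy an $L\times L$ torus, with $L$ even. The brickwork architecture cycles, in any fixed order, through four layers. These act on the edges from even columns to the right, from odd columns to the right, from even rows upward, and from odd rows upward. The circuit $U$ consists of $D$ layers of independent Haar-random gates acting on $\ket{0\cdots0}$. \emph{Throughout, $q$ and $D\geq7$ are fixed.} For comparison, Clifford numerics place the onset of long-range entanglement at depth about six~\cite{benewatts,liu}. We take the gates of every torus from one infinite circuit on $\Z^2$, using the box $[-L/2,L/2)^2$. Distances are in the sup norm, and translations are by vectors in $(2\Z)^2$.

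Let $x$ be the outcome of a computational-basis measurement, drawn by the Born rule. Measuring everything outside a region $A$ leaves a pure state $\psi_A$. Its law, for fixed $U$, is the projected ensemble $\En^L_A$. For a tripartition $ABC$, we write $\En^L_A(x_B)$ for its law given $U$ and $x_B$. The mean of this ensemble is the state $\rho_A(x_B)$ obtained by measuring $B$ and tracing out $C$.

On the infinite lattice, $\rho_A(x_B)$ is a bounded martingale in the finite set $B$. It therefore has a limit,
\begin{equation}
\sigma_A=\lim_{B\uparrow\Z^2\setminus A}\rho_A(x_B),
\end{equation}
which we call the \emph{background state}. It is mixed when $A$ stays entangled with the exterior of an arbitrarily thick measured collar. Following~\cite{benewatts}, we say that measurement-induced entanglement (MIE) is \emph{long-ranged} if $\E\tr\sigma_a^2<1$ for some single qudit $a$. Long-range MIE was established in~\cite{mhm} for suitable constant $(q,D)$, with a main statement for opposite edges of a strip. Our theorems cover both phases, and we do not determine which one occurs at a given $(q,D)$.

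\emph{The limiting projected ensemble.}---Our central result, from which the others follow, is this.

\begin{theorem}\label{thm:main}
For every fixed finite region $A$,
\begin{equation}
\lim_{L\to\infty}\E_U\,\dW\big(\En^L_A,\ \E_x\,\Sc_{\sigma_A}\big)=0 .
\end{equation}
\end{theorem}

The average over $U$ is outside the distance, so the statement concerns individual circuits. The limit is a generalized Scrooge ensemble in the sense of~\cite{mark}. Nearby outcomes select $\sigma_A$, and the remote outcomes select a Scrooge-random state with that mean.

The proof starts from an observation of Jozsa, Robb and Wootters: every rank-one measurement extracts the same information from a Scrooge ensemble~\cite{jrw}. We call the underlying property \emph{indifference}. It also characterizes the ensemble, and two-dimensional geometry enforces it.

To see why, suppose some outcomes on a small patch were more informative than others about the exterior of a huge box. A square of side $s$ contains order $s^2$ independent patches. Their contributions would add up to a Gaussian fluctuation of size $s$, whose tails exceed any multiple of $s$. But lightcones bound the total effect of the square by a fixed multiple of its perimeter. This contradiction is the one used by Imry and Ma, and by Aizenman and Wehr, to exclude order in the two-dimensional random-field Ising model~\cite{imryma,aw}. Here the measurement outcomes play the role of the random field.

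This argument gives indifference only for measurements that the shallow circuit can perform, which are very few. Two further steps close the gap. We show that, with post-selection, the gates in a large square can project its boundary legs onto any superposition of $k$ basis strings. We then show that an ensemble whose $k$-coordinate marginals are Scrooge has nearly Scrooge images in any fixed dimension, however large the boundary is.

\emph{The Scrooge hypothesis.}---The hypothesis of~\cite{liu} concerns tripartitions in which $C$ is far from $A$ and contains a large square.

\begin{theorem}\label{thm:hyp}
For every finite $A$ and $\varepsilon>0$ there are $l$ and $R$ with the following property. Fix any $l\times l$ square $C_0$ at distance at least $R$ from $A$. For all sufficiently large $L$, every tripartition $ABC$ with $C\supseteq C_0$ and $\dist(A,C)\geq R$ satisfies
\begin{equation}
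\E_{U,x_B}\,\dW\big(\En^L_A(x_B),\ \Sc_{\rho_A(x_B)}\big)\leq\varepsilon .
\end{equation}
\end{theorem}

The ensemble in~\cite{liu} is also averaged over the gates outside the backward lightcone of $AB$. By convexity it obeys the same bound. Theorem~\ref{thm:hyp} shows that this extra randomness is unnecessary: the outcomes in one finite square suffice.

The full hypothesis says more than we prove. It allows $A$ and $\dist(A,C_0)$ to grow with $L$, and it predicts an exponentially small relative error. It also predicts a background min-entropy proportional to $|\partial A|$, whereas we show only that this entropy diverges for growing squares when MIE is long-ranged. In particular, the noisy sampling algorithm of~\cite{liu} remains conditional.

\emph{Quantized conditional correlations.}---Let $A$ and $C$ be finite regions, with $B$ the rest of the torus. We consider the CMI $I(X_A:X_C|X_B)$ of the output distribution of a fixed circuit. After translating $C$ by $u$, define
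\begin{equation}
I_\infty(A:C)=\lim_{|u|\to\infty}\lim_{L\to\infty}\E_U\,I(X_A:X_{C+u}|X_B).
\end{equation}
We use natural logarithms, and write $Q$ for the subentropy~\cite{jrw} and $\gamma$ for Euler's constant.

\begin{theorem}\label{thm:cmi}
The limit exists and equals
\begin{equation}\label{eq:cmi}
I_\infty(A:C)=\E\big[Q(\sigma_A)+Q(\sigma_C')-Q(\sigma_A\otimes\sigma_C')\big],
\end{equation}
where $\sigma'_C$ is an independent copy of $\sigma_C$. If MIE is not long-ranged, then $I_\infty(A:C)=0$ for all finite $A,C$. If it is long-ranged, then for squares $A,C$ of diverging side,
\begin{equation}
I_\infty(A:C)\longrightarrow 1-\gamma\ \text{nats}\approx0.61\ \text{bits}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:cmi} is the formula derived in~\cite{ms} for exactly Scrooge-random states with a product background. Here it holds for the circuit itself.

The same reasoning connects two definitions of the teleportation transition. One uses the entanglement of a qudit with the exterior of a measured collar~\cite{benewatts}. The other uses the entanglement between two distant qudits when all others are measured~\cite{bao}. We show that the average entanglement between $a$ and $a+u$ has a positive limit, as $L\to\infty$ and then $|u|\to\infty$, exactly when $\E\tr\sigma_a^2<1$. In percolation, the corresponding equivalence follows from uniqueness of the infinite cluster~\cite{bk}.

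\emph{Outlook.}---In these circuits, Scrooge statistics follow from lightcones, two-dimensional geometry and a sufficiently rich gate set. Three questions stand out. Can one obtain the exponential rate conjectured in~\cite{liu}? Our first step has only a doubly logarithmic rate, and the later steps use compactness. What happens in three dimensions, where the Imry--Ma comparison fails? Finally, monitored chains have a two-dimensional spacetime, but their distant outcomes are not independent. Can the argument be adapted to their volume-law phase?

\onecolumngrid
\newpage
\setcounter{secnumdepth}{2}
\begin{center}
{\large\bfseries Supplementary Material: Local emergence of the Scrooge ensemble in two-dimensional constant-depth random circuits}
\end{center}
\tableofcontents

\section{Ensembles, lightcones and local changes of gates}

This section fixes notation and collects the elementary facts used below.

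\subsection{Operations on ensembles}

The distance $\dW$ is jointly convex and metrizes weak convergence on the compact set of ensembles in a given dimension. In its definition we may assume $|f|\leq1$. Set $\hat f(z)=\|z\|^2f(z/\|z\|)$ and $\hat f(0)=0$. Then $\Sc_\rho(f)=\E\hat f(z)$, where $z$ is a circular complex Gaussian vector with covariance $\rho$.

If $\mu$ has mean $\rho$ and $K$ is a linear map with $K\rho K^\dagger\neq0$, define
\begin{equation}
(K_*\mu)(f)=\frac{\int\hat f(K\psi)\,\dif\mu(\psi)}{\tr K\rho K^\dagger}.
\end{equation}
Linear images of Gaussian vectors are Gaussian. Hence $K_*\Sc_\rho$ is the Scrooge ensemble of the normalized state $K\rho K^\dagger$. This is the heredity property of~\cite{gap}.

For an ensemble on $S\supseteq A$, measuring $S\setminus A$ gives the ensemble $(\M_A\mu)(f)=\sum_y\int\hat f(\braket{y|\psi})\,\dif\mu$. For test functions as above,
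\begin{equation}
|\hat f(z)-\hat f(z')|\leq2(\|z\|+\|z'\|)\,\|z-z'\| .
\end{equation}
It follows that $\rho\mapsto\Sc_\rho$ and $\M_A$ are continuous. By Cauchy--Schwarz, for a unitary $W$,
\begin{equation}\label{eq:perturb}
\dW(\M_AW_*\mu,\M_A\mu)\leq4\|W-I\| .
\end{equation}

\subsection{Background states and lightcones}

We write $\rho_S$ for the reduced state of the infinite circuit on a finite set $S$. It agrees with that of the torus for large $L$. We have $\rho_A(x_B)=\E[\sigma_A|U,x_B]$, so $\rho_A(x_B)\to\sigma_A$ in $L^2$ as $B$ exhausts the complement of $A$.

Let $A\subseteq S$. Given the outcomes outside $S$, the outcome $y$ on $S\setminus A$ has the Born law of $\sigma_S$, and $\sigma_A\propto\braket{y|\sigma_S|y}$. Heredity therefore gives
\begin{equation}\label{eq:heredity}
\E_x\,\M_A\Sc_{\sigma_S}=\E_x\,\Sc_{\sigma_A},
\end{equation}
and this identity also holds jointly with the value of $y$.

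Let $S^+$ be the set of qudits within distance $2D$ of $S$. The backward lightcones of $S$ and of the complement of $S^+$ are disjoint. For every fixed circuit, therefore,
\begin{equation}\label{eq:lightcone}
x_S\ \text{is independent of all outcomes outside }S^+ .
\end{equation}

\subsection{Changing the gates inside a region}

Call a gate \emph{internal} to $S$ if its forward lightcone lies in $S$. The internal gates can be applied after all others, and we denote their product by $U_S$. Replacing them by new gates, with product $U'_S$, applies the unitary
\begin{equation}
W=U'_SU_S^\dagger
\end{equation}
to $S$. For $T\supseteq S$, this leaves the law of the outcomes outside $T$ unchanged, and conjugates both $\psi_T$ and $\sigma_T$ by $W$. An outcome $s$ on $S$ of the new circuit thus corresponds to the vector $W^\dagger\ket{s}$ for the old one.

A \emph{last-layer family} is the set of vectors $W^\dagger\ket s$ obtained by fixing the new internal gates in layers $1,\dots,D-1$ arbitrarily, and letting $s$ and the internal gates in layer $D$ vary. All ensembles on $S$ that we test against these vectors live on the support of $\rho_S$. We therefore regard each vector as a linear functional on that support, or equivalently replace it by its projection onto the support.

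\section{Indifference from two-dimensional geometry}

In this section we show that every limit of the projected ensembles is indifferent to the measurements that the circuit can perform. Put $\eta(t)=t\log t$. We repeatedly use the identity
\begin{equation}\label{eq:eta}
\eta(ab)=a\,\eta(b)+b\,\eta(a).
\end{equation}

\begin{definition}
An ensemble $\mu$ with mean $\rho$ is \emph{indifferent} on a set of vectors $V$ if
\begin{equation}
h_\mu(v)=\int\eta\big(|\braket{v|\psi}|^2\big)\,\dif\mu(\psi)-\eta\big(\braket{v|\rho|v}\big)
\end{equation}
agrees on $V$ with $\braket{v|G|v}$ for some Hermitian operator $G$.
\end{definition}

The information extracted by a rank-one measurement $\{v_i\}$ is $\sum_ih_\mu(v_i)$, which explains the name. By Eq.~\eqref{eq:eta}, $h_\mu(\lambda v)=|\lambda|^2h_\mu(v)$. Indifference therefore extends to scalar multiples of vectors in $V$.

\begin{proposition}[Limiting ensembles are indifferent]\label{prop:indiff}
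Every sequence of sizes $L\to\infty$ has a subsequence along which the following holds for almost every $U$. Let $(\nu_S)_S$ be any joint limit point of the projected ensembles of all finite sets. For each square $S$ centered at the origin, we can write $\nu_S=\E_x\mu_x$, where the ensemble $\mu_x$ depends on the outcomes outside $S$. Almost surely, $\mu_x$ has mean $\sigma_S$ and is indifferent on every last-layer family.
\end{proposition}

\subsection{A finite-volume Aizenman--Wehr lemma}

The next lemma is a version of the argument of~\cite{aw}. Quantitative versions for spin systems, with doubly logarithmic rates, appear in~\cite{chatterjee,dhp}. We prove the form that we need.

\begin{lemma}\label{lem:aw}
Let $\xi_u$, $u\in\{1,\dots,N\}^2$, be independent random variables. Let $\Phi$ be an integrable random variable on the same space. Suppose that $|\E[\Phi|\xi_P]-\E\Phi|\leq\kappa s$ for every $s$ and every $s\times s$ square $P$ of indices. Then, for $N$ above an absolute constant,
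\begin{equation}
\frac1{N^2}\sum_u\Var\E[\Phi|\xi_u]\leq\frac{100\,\kappa^2}{\log\log N}.
\end{equation}
\end{lemma}

\begin{proof}
For a square $P$ of side $s$, put $G_P=(\E[\Phi|\xi_P]-\E\Phi)/(\kappa s)\in[-1,1]$. Set $m=\lceil\log N\rceil$ and $J=\lfloor\log N/(2\log m)\rfloor$. Tile all but a fraction $2/\sqrt N$ of the indices by squares of side $m^J$, and subdivide each square repeatedly into $m^2$ children. Let $v_j$ be the average of $\E G_P^2$ over the squares of side $m^j$. It suffices to show $v:=v_0\leq99/\log\log N$.

For a square $P$ with children $P_i$, let $Z_P=m^{-1}\sum_iG_{P_i}$. The children are independent, and $\E[G_P|\xi_{P_i}]=G_{P_i}/m$. Therefore
\begin{equation}
\E(G_P-Z_P)^2=\E G_P^2-\E Z_P^2,\qquad \E Z_P^2=m^{-2}\sum_i\E G_{P_i}^2\leq1 .
\end{equation}
Thus $v_j$ is nondecreasing and at most $1$. For some $j<J$ we have $v_{j+1}-v_j\leq1/J$. Among the squares of side $m^{j+1}$, the average of $\E(G_P-Z_P)^2$ is then at most $1/J$. The average of $\E Z_P^2$ is at least $v$, so a fraction at least $v/2$ of these squares have $\E Z_P^2\geq v/2$.

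The variable $Z_P$ is a sum of independent centered terms bounded by $1/m$. By the Berry--Esseen theorem, its distribution function is within $1/(m\sqrt{\E Z_P^2})$ of that of a Gaussian with the same variance. Also, $|G_P-Z_P|>1$ whenever $Z_P>2$. With $g$ a standard normal variable, we obtain
\begin{equation}
\frac1J\geq\frac v2\left[\Pr\big(g>\sqrt{8/v}\big)-\frac{\sqrt{2/v}}{m}\right].
\end{equation}
If $v>99/\log\log N$, the right side exceeds $(\log N)^{-1/10}$ for large $N$. This contradicts the choice of $J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:indiff}: Limiting ensembles are indifferent}

\emph{Step 1: The perimeter bound.}---Fix a circuit on the torus, with output distribution $p$, and a box $\Omega$. Define
\begin{equation}
\Phi(x)=\log p(x)-\log p(x_\Omega).
\end{equation}
Let $P$ be a lattice square with $P^+\subseteq\Omega$, and let $M=P^+\setminus P$. By Eq.~\eqref{eq:lightcone},
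\begin{equation}
p(x)=p(x_P)\,p(x_{(P^+)^c})\,p(x_M|x_P,x_{(P^+)^c}),
\end{equation}
and $p(x_\Omega)$ factorizes in the same way. The factor $p(x_P)$ cancels in $\Phi$, and the second factors are independent of $x_P$. Hence
\begin{equation}\label{eq:perimeter}
\E[\Phi|x_P]=\text{const}+H(X_M|x_P,X_{\Omega\setminus P^+})-H(X_M|x_P,X_{(P^+)^c}).
\end{equation}
Here $H$ is the Shannon entropy and $x_P$ is held fixed. The difference of entropies lies in $[0,|M|\log q]$ for \emph{every} $x_P$.

Fix a square $S$ centered at the origin, and an even integer $\ell$ larger than its side plus $2D$. Consider the $N^2$ blocks $S+\ell u$, where $N=\lfloor L/(8\ell)\rfloor$. Let $\Omega$ be the $2D$-neighborhood of their convex hull. The outcomes of the blocks are independent. An $s\times s$ array of blocks lies in a square $P$ of side at most $s\ell$, for which $|M|\leq16D\ell s$. By Eq.~\eqref{eq:perimeter}, Lemma~\ref{lem:aw} applies with $\kappa=16D\ell\log q$.

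Now average over $U$. Some block in the central quarter of the array has expected variance $O(\kappa^2/\log\log N)$. Use translation invariance to move that block to the origin. We obtain deterministic boxes $\Omega\subseteq[-L/4,L/4]^2$, which exhaust $\Z^2$ as $L\to\infty$, such that
\begin{equation}\label{eq:flat}
\E_U\E_x\big|\E_x[\Phi|x_S]-\E_x\Phi\big|\longrightarrow0 .
\end{equation}

\emph{Step 2: A local identity.}---Let $T=S^+$. For an ensemble $\nu$ on $T$ and a vector $v$ on $S$, define
\begin{equation}
F_\nu(v)=\sum_{y}\left[\int\eta\big(|\braket{v,y|\psi}|^2\big)\,\dif\nu(\psi)-\E_x\,\eta\big(\braket{v,y|\sigma_T|v,y}\big)\right],
\end{equation}
where $y$ ranges over the strings on $T\setminus S$. For a change $W$ of the gates internal to $S$, define
\begin{equation}
c_\nu(W)=\sum_sF_\nu(W^\dagger\ket s),\qquad
\Delta_S(\nu,W)=\sum_s\Big|F_\nu(W^\dagger\ket s)-c_\nu(W)\braket{s|W\rho_SW^\dagger|s}\Big| .
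\end{equation}
Both are continuous in $\nu$ and in the new gates.

The function $\Phi$ differs from
\begin{equation}
\Phi_T=\log p(x_T|x_{T^c})-\log p(x_T|x_{\Omega\setminus T})
\end{equation}
by a function of $x_{T^c}$, which is independent of $x_S$. So Eq.~\eqref{eq:flat} also holds for $\Phi_T$. Moreover, $\E_x[\Phi_T\mathbf 1\{x_S=s\}]$ is exactly $F_{\En^L_T}(\ket s)$ with $\rho_T(x_{\Omega\setminus T})$ in place of $\sigma_T$. The lightcone of $\Omega$ does not wrap around the torus, so this replacement has a vanishing effect in mean. Equation~\eqref{eq:flat} thus says that $\E_U\Delta_S(\En^L_T,I)\to0$.

Resampling the internal gates from the Haar measure preserves the law of the circuit. Consequently $\E_U\E_W\Delta_S(\En^L_T,W)\to0$. Pass to a subsequence along which $\E_W\Delta_S(\En^L_T,W)\to0$ almost surely, for all centered squares $S$ at once. Fix such a $U$ and a limit point $(\nu_S)_S$. By continuity, $\nu_S$ has mean $\rho_S$, and $\M_S\nu_{S'}=\nu_S$ whenever $S\subseteq S'$. Also $\Delta_S(\nu_T,W)=0$ for almost every $W$, and hence for every $W$. Dropping the subscript $\nu_T$, we have
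\begin{equation}\label{eq:exact}
F(v)=c(W)\braket{v|\rho_S|v}\qquad\text{for all }W,\ s\text{ and }v=W^\dagger\ket s .
\end{equation}

\emph{Step 3: The constant does not depend on the last layer.}---Let $g$ be a new internal gate in layer $D$, and write $W=gW'$. Fix a basis vector $\ket j$ of the two qudits on which $g$ acts. Sum Eq.~\eqref{eq:exact} over the outcomes on the rest of $S$. The left side depends on $g$ only through $\chi=g^\dagger\ket j$. The right side is $c(gW')\braket{\chi|\tau|\chi}$, where $\tau$ is a density matrix independent of $g$.

Therefore $c(g_1W')=c(g_2W')$ whenever $g_1^\dagger\ket j=g_2^\dagger\ket j\notin\ker\tau$. The condition on the kernel is removed by continuity, after multiplying both gates on the right by a unitary near the identity. Since $q^2\geq3$, every two-qudit unitary is a product of two-level unitaries, each of which fixes some $\ket j$. So $c(gW')$ does not depend on $g$.

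\emph{Step 4: Conditioning on the surroundings.}---Fix a centered square $S_0$. Take a larger centered square $S$, and put $B=S\setminus S_0$. Let $\mu_{x_B}=K_*\nu_S$ with $K=\bra{x_B}$. By consistency of the $\nu_S$, these ensembles form a martingale as $S$ grows, under the Born law of $x$. Applying martingale convergence to a countable dense set of test functions, they converge almost surely to an ensemble $\mu_x$. Its mean is $\sigma_{S_0}$, and $\E_x\mu_x=\nu_{S_0}$.

Let $V$ be a last-layer family for $S_0$. Apply Eq.~\eqref{eq:exact} to $v\otimes\ket{x_B}$ with $v\in V$, and divide by $p(x_B)$. By Step 3, the right side is a single Hermitian form in $v$. On the left, use Eq.~\eqref{eq:eta} to normalize the conditional states on $S_0$. The extra terms are Hermitian forms in $v$. It follows that
\begin{equation}
v\longmapsto\int\eta\big(|\braket{v|\psi}|^2\big)\,\dif\mu_{x_B}(\psi)-\E_x\big[\eta(\braket{v|\sigma_{S_0}|v})\,\big|\,x_B\big]
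\end{equation}
agrees on $V$ with a Hermitian form on the support of $\rho_{S_0}$. As $S$ grows, this function almost surely converges to $h_{\mu_x}(v)$ for all $v$. The restrictions of Hermitian forms to $V$ make up a finite-dimensional space, which is closed under pointwise limits. So $\mu_x$ is indifferent on $V$. The exceptional null set does not depend on $V$. \qed

\section{Indifference characterizes the Scrooge ensemble}

This section contains two statements about ensembles in finite dimension. The first is a converse to the observation in~\cite{jrw}, obtained by the standard Funk--Hecke method. The second shows that it is enough to test sparse superpositions.

\begin{lemma}[Indifference on a subspace]\label{lem:inject}
Let $\mu$ have mean $\rho$ and be indifferent on a linear subspace $E$, with projector $\Pi$. Let $z$ be Gaussian with covariance $\rho$. Then the measures $f\mapsto\int\hat f(\Pi\psi)\,\dif\mu$ and $f\mapsto\E\hat f(\Pi z)$ on the pure states of $E$ coincide.
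\end{lemma}

\begin{lemma}[Sparse indifference suffices]\label{lem:sparse}
For each $d$ there are numbers $\delta_k\to0$ with the following property. Let $\mu$ be an ensemble with mean $\rho$, in any finite dimension. Let $\{e_b\}$ be a finite collection of vectors such that $\mu$ is indifferent on the span of any $k$ or fewer of them. If $K$ maps into $\mathbb C^d$, its rows lie in the span of the $\bra{e_b}$, and $K\rho K^\dagger\neq0$, then
\begin{equation}
\dW(K_*\mu,K_*\Sc_\rho)\leq\delta_k .
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:inject}}

Let $\tau$ be the difference of the two measures. It annihilates Hermitian forms, because the means agree. This settles the case $n:=\dim E=1$, so assume $n\geq2$.

The variable $|\braket{v|z}|^2$ is exponentially distributed, which gives
\begin{equation}
\E\,\eta(|\braket{v|z}|^2)=\eta(\braket{v|\rho|v})+(1-\gamma)\braket{v|\rho|v}.
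\end{equation}
Combining this with indifference and Eq.~\eqref{eq:eta}, we see that
\begin{equation}\label{eq:transform}
v\longmapsto\int\eta\big(|\braket{v|\phi}|^2\big)\,\dif\tau(\phi)
\end{equation}
is a Hermitian form on $E$.

Functions on the pure states of $E$ decompose into spaces of spherical harmonics $\mathcal H_0,\mathcal H_1,\dots$, whose span is dense in the continuous functions. The Hermitian forms are $\mathcal H_0\oplus\mathcal H_1$. The Funk--Hecke formula states that a kernel depending only on $t=|\braket{v|\phi}|^2$ acts on $\mathcal H_j$ as a scalar $\lambda_j$. This scalar is a nonzero multiple of the integral of the kernel against $(1-t)^{n-2}P_j^{(n-2,0)}(2t-1)$, where $P_j$ is a Jacobi polynomial. For $j\geq2$, Rodrigues' formula and $j$ integrations by parts give
\begin{equation}
\lambda_j\propto\int_0^1\eta(t)\,\frac{\dif^j}{\dif t^j}\big[t^j(1-t)^{j+n-2}\big]\,\dif t
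=(j-2)!\int_0^1t\,(1-t)^{j+n-2}\,\dif t\neq0 .
\end{equation}
We used $\eta^{(j)}(t)=(-1)^j(j-2)!\,t^{1-j}$. All boundary terms vanish.

Integrating the function~\eqref{eq:transform} against $Y\in\mathcal H_j$, with $j\geq2$, yields $\lambda_j\tau(Y)=0$. So $\tau$ annihilates every harmonic, and $\tau=0$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Normalize $K$ so that $\tr K\rho K^\dagger=1$, and put $\psi_b=\braket{e_b|\psi}$. If the matrix $\braket{e_b|\rho|e_{b'}}$ has rank at most $k$, then at most $k$ of the $\psi_b$ determine $K\psi$ linearly on the support of $\rho$. Lemma~\ref{lem:inject} then gives $K_*\mu=K_*\Sc_\rho$.

Otherwise, choose $r=\lfloor k/2\rfloor$ indices for which the corresponding principal submatrix $\Sigma$ is invertible. Summing over these indices, define
\begin{equation}
\mathcal N(\psi)=\frac1r\sum_{b,b'}\overline{\psi_b}\,(\Sigma^{-1})_{bb'}\,\psi_{b'} .
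\end{equation}
This serves as a substitute for the squared norm that involves few coordinates. We have $\int\mathcal N\,\dif\mu=1$. For the Gaussian vector $z$, the variable $\mathcal N(z)$ is an average of $r$ independent exponential variables of mean one. Applying Lemma~\ref{lem:inject} to these $r$ indices and one more shows that every $\psi_b$ vanishes $\mu$-almost everywhere on $\{\mathcal N=0\}$.

Draw $\psi$ from the probability measure $\mathcal N\dif\mu$, and draw an independent uniform phase $\theta$. Set $\zeta=e^{i\theta}K\psi/\sqrt{\mathcal N(\psi)}$. Then $(K_*\mu)(f)=\E\hat f(\zeta)$. Moments of $\zeta$ with unequal holomorphic and antiholomorphic degrees vanish. For $2p<r$, the others satisfy
\begin{equation}\label{eq:moments}
\E\,(\zeta\zeta^\dagger)^{\otimes p}
=\int\frac{(K\psi\psi^\dagger K^\dagger)^{\otimes p}}{\mathcal N(\psi)^{p-1}}\,\dif\mu
=\E\,\frac{(Kzz^\dagger K^\dagger)^{\otimes p}}{\mathcal N(z)^{p-1}} .
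\end{equation}
To get the last equality, expand the numerator in monomials of the $\psi_b$. Each resulting term is phase invariant, homogeneous of degree two, and integrable under the Gaussian law. It involves at most $r+2p\leq k$ coordinates, so Lemma~\ref{lem:inject} applies to it.

As in the moment formula of~\cite{ms}, we now remove the normalizing factor by concentration. Take any sequence of instances with $k\to\infty$, and pass to a subsequence with $K\rho K^\dagger\to\omega$. For fixed $p$, the factor $\mathcal N(z)^{1-p}$ tends to $1$ in $L^2$. The Gaussian vector $Kz$ has bounded moments of every order. By Cauchy--Schwarz and Eq.~\eqref{eq:moments}, all moments of $\zeta$ converge to those of the Gaussian vector with covariance $\omega$.

A Gaussian law is determined by its moments. So $\zeta$ converges in distribution, with $\|\zeta\|^2$ uniformly integrable. Hence both $K_*\mu$ and $K_*\Sc_\rho$ converge to $\Sc_\omega$. The sequence was arbitrary, so the supremum $\delta_k$ of the distance over all instances tends to zero. \qed

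\section{Emergence of the Scrooge ensemble in brickwork circuits}

In this section we construct the sparse superpositions needed in Lemma~\ref{lem:sparse}, and then prove Theorem~\ref{thm:main}. The construction uses post-selected teleportation and sideways evolution, as in~\cite{td,napp}. The additional difficulty is that \emph{every} boundary leg of an arbitrarily large square must be controlled at once.

\subsection{Sparse superpositions of boundary strings}

Let $\Lambda=[-n,n]^2$. Its \emph{corner zones} consist of the qudits within distance $w$ of its four corners. Suppose that every gate touching a corner zone is the identity, so that these qudits decouple. The other qudits of $\Lambda$ are either interior qudits or lie on one of the four sides.

We split the tensor network for an output amplitude into an inner part and an outer part. The initial states, gates and outcomes of the interior qudits are inner. On the left and right sides, the horizontal layers alternate between inner gates and gates that leave $\Lambda$, which are outer. Each remaining tensor on such a side is a vertical gate, an initial state or an outcome. It joins the same part as the last horizontal layer before it, or the first horizontal layer if none precedes it. The top and bottom sides are treated in the same way, with the directions exchanged. Everything else is outer.

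If there are $m+1$ horizontal layers, each qudit on the left or right side contributes $m$ \emph{legs} joining the two parts. There is one leg between each pair of consecutive horizontal layers. The inner part is a tensor on the set of all legs.

\begin{lemma}[Wiring]\label{lem:wiring}
For every $k$ there is a $w$ such that the following holds for all sufficiently large $n$. Let $b^1,\dots,b^k$ be basis strings on the legs, and set all inner outcomes to $0$. The inner gates in layers $1,\dots,D-1$ can be fixed so that, as the inner gates in layer $D$ vary, the inner part realizes every nonzero tensor $\sum_ic_i\ket{b^i}$ up to a nonzero factor.
\end{lemma}

It is essential that $w$ does not depend on $n$.

\begin{proof}
Divide $\Lambda$, minus its corner zones, into the central square $(-n+w,n-w)^2$ and four arms along the sides. The left arm consists of columns $-n,\dots,-n+w$ in rows $|y|<n-w$. We describe this arm. The others are analogous.

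\emph{Wires in an arm.}---Say that a qudit is at \emph{level} $s\in\{1,\dots,m\}$ between horizontal layers $s$ and $s+1$. To begin with, set all vertical gates to the identity. Let each gate of the first horizontal layer prepare the maximally entangled state from $\ket{00}$. Let each gate of the last horizontal layer, together with the outcome $00$, project onto that state. Let all other horizontal gates be swaps.

Each row now splits into $m$ identity wires, one starting from each leg. A wire passes once through every column. Its level follows the periodic sequence $1,2,\dots,m,m,\dots,2,1$. Wires that start at the same level in different rows stay at equal levels. We call such a set of wires a \emph{chain}, and regard it as a line of qudits that evolves from the inner end of the arm to the legs.

Two operations are available on a chain. Replacing a gate of the first or last horizontal layer by the identity applies $\ket0\!\bra0$ to one wire. A vertical gate at level $s$ applies an arbitrary unitary, or its transpose, to two adjacent wires of the chain that is at that level.

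Both kinds of vertical layer occur at some level. Indeed, the first horizontal layer occurs at a time $t\leq3$, and it recurs at $t+4\leq D$ with the other three layers in between. This is the only place where the depth needs to be as large as seven. Hence any layer of projections, or of gates on the even or odd bonds of a chain, can be performed within $2m+1$ columns. Different chains use different gates, so they can be operated simultaneously.

Choose $r\geq1$ with $q^r\geq k$. On a block of between $3r$ and $6r$ consecutive wires, we can apply any nonzero linear map of rank at most $k$, up to scale. To see this, let $\Pi$ project all but $r$ wires onto $\ket0$. By the singular value decomposition and unitary dilation, the map is proportional to $Y_1\Pi Y_2\Pi Y_3$ with $Y_1,Y_2,Y_3$ unitary. Each $Y_j$ is a product of a bounded number of nearest-neighbor gates. The number of columns needed depends only on $k,q,D$.

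\emph{Expanding a label into a string.}---Cut each chain into such blocks. A \emph{register} is a set of $r$ consecutive wires, used to hold a label $i\in\{1,\dots,k\}$. In one block near the middle of the side, declare the second group of $r$ wires to be the input register. Choose the input registers of different chains in disjoint rows. Starting at the inner end of the arm, perform three operations.
\begin{enumerate}
\item Project every wire outside the input register onto $\ket0$.
\item Prepare $\sum_i\ket{i,i}$ on the last $r$ wires of each block and the first $r$ wires of the next block.
\item Apply a map of rank at most $k$ to each block. For each $i$, it sends the basis state in which all registers of the block hold $i$, and its other wires hold $0$, to the restriction of $b^i$ to that block. It annihilates the other basis states.
\end{enumerate}
Together these map the input $\ket i$ to the restriction of $\ket{b^i}$ to the chain, with a nonzero factor independent of $i$. The blocks are processed in parallel, so a width $w$ independent of $n$ suffices.

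It remains to feed the state $\sum_ic_i\ket{i,i,\dots,i}$ into the input registers from the central square. This state occupies a number of qudits independent of $n$.

\emph{A planar network for the inputs.}---Order the input qudits around the central square. Single-qudit unitaries and nearest-neighbor diagonal unitaries generate their full unitary group exactly~\cite{bb}. By Baire's theorem and compactness, one fixed finite layout of these gates reaches every unitary.

A diagonal two-qudit gate consists of two copy tensors $\delta_{abc}$ joined by a $q\times q$ matrix. So there is a fixed planar graph, with the inputs in order on its outer face, that produces every input state. Its trivalent vertices carry copy tensors, its other endpoints carry $\ket0$, and only the nonzero matrices on its edges vary.

\emph{Embedding the network.}---For large $n$, draw this graph in the central square using long, internally disjoint lattice paths. Route the interior of each path through an edge of layer $D$, and select the gate of layer $D$ there. On every other edge of the drawing, select any one gate. Set all unselected gates touching the central square to the identity.

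At a qudit inside a path, the two selected gates are joined by one leg. Their other legs on that qudit end in the initial state $\ket0$ or the outcome $\bra0$. A selected gate thus normally has one connected leg on each of its qudits. If both are outputs, let it prepare the maximally entangled state. If both are inputs, let it project onto that state. Otherwise let it be a swap. In each case it transmits the wire. The distinguished gate in layer $D$ has two connected inputs, and can project onto any unit vector. It therefore supplies the arbitrary matrix on that edge of the graph.

At a trivalent vertex, the second of the three selected gates in time has two connected legs on that qudit. Choose it to be a controlled shift $\ket{a,b}\mapsto\ket{a,b\pm a}$, with that qudit as the control. Use the plus sign if the connected leg of the target is an output, and the minus sign if it is an input. This gives the copy tensor. At an endpoint, the identity gate supplies $\ket0$.

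Finally, each input wire meets exactly one gate between its arm and the central square. Select that gate as the first gate of the corresponding path. Its other leg on the arm qudit is fixed to $0$, because each row has at most one input wire. The remaining gates between the arms and the center are identities. On the arm qudits they only join legs fixed to $0$, and so contribute a factor of one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: The limiting projected ensemble}

For any $w$ and $\epsilon>0$, almost every circuit has arbitrarily large $n$ for which the gates $g$ touching the corner zones satisfy $\sum_g\|g-I\|\leq\epsilon$. Indeed, the number of these gates is bounded, so the probability of this event is bounded below uniformly in $n$. The events are independent along a sparse sequence of $n$, and the Borel--Cantelli lemma applies.

Take a subsequence as in Proposition~\ref{prop:indiff}. Fix a circuit $U$ that satisfies that proposition and has the property just described for all $w$ and $\epsilon$. Let $(\nu_S)_S$ be a limit point. Given $A$, $k$ and $\epsilon$, take $w$ from Lemma~\ref{lem:wiring} and choose a large $n$ as above. Let $S=[-2n,2n]^2$, so that all gates touching $\Lambda$ or the corner zones are internal to $S$. Let $W_0$ be the change that sets the corner gates to the identity. Then $\|W_0-I\|\leq\epsilon$.

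Fix an outcome $y$ on $S\setminus A$, and let $K=\bra yW_0$. For $\psi$ in the support of $\rho_S$, the vector $U_S^\dagger\psi$ has every qudit of $\Lambda$ in the state $\ket0$. With the corner gates set to the identity, the amplitude $\bra sU'_SU_S^\dagger\ket\psi$ therefore splits into inner and outer parts as above. Keep the other outer gates as in $U$, and the outer outcomes as in $y$. Replacing the inner part by a basis tensor $\ket b$ then defines a linear functional $\bra{e_b}$ of $\psi$.

The outcomes on $A$ are inner, so every row of $K$ is a linear combination of the $\bra{e_b}$. By Lemma~\ref{lem:wiring}, the span of any $k$ or fewer of the $e_b$ consists of scalar multiples of vectors from a single last-layer family. By Proposition~\ref{prop:indiff}, $\mu_x$ is almost surely indifferent on each such span. Lemma~\ref{lem:sparse}, with $d=q^{|A|}$, gives
\begin{equation}
\dW(K_*\mu_x,K_*\Sc_{\sigma_S})\leq\delta_k .
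\end{equation}
The outcome $y$ has the same probability $\tr K\sigma_SK^\dagger$ under both ensembles. Average over $y$, and use Eq.~\eqref{eq:perturb} twice to remove $W_0$:
\begin{equation}
\dW(\M_A\mu_x,\M_A\Sc_{\sigma_S})\leq\delta_k+8\epsilon .
\end{equation}
Now average over $x$. Since $\E_x\M_A\mu_x=\M_A\nu_S=\nu_A$, Eq.~\eqref{eq:heredity} gives $\dW(\nu_A,\E_x\Sc_{\sigma_A})\leq\delta_k+8\epsilon$. Letting $k\to\infty$ and $\epsilon\to0$ shows that $\nu_A=\E_x\Sc_{\sigma_A}$.

Every limit point is the same. By compactness, $\En^L_A\to\E_x\Sc_{\sigma_A}$ almost surely along the subsequence. Every sequence of sizes has such a subsequence, so bounded convergence proves the theorem. \qed

\section{Conditional ensembles and conditional mutual information}

In this section we deduce Theorems~\ref{thm:hyp} and~\ref{thm:cmi} from Theorem~\ref{thm:main}. We need two facts about the background states.

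\begin{lemma}[Clustering]\label{lem:cluster}
Translate fixed finite sets $A_1,\dots,A_m$ so that their mutual distances diverge. Then $\E\|\sigma_{A_1\cdots A_m}-\bigotimes_i\sigma_{A_i}\|_1\to0$, and the states $\sigma_{A_i}$ become independent in the limit.
\end{lemma}

\begin{lemma}[Purity dichotomy]\label{lem:purity}
If MIE is not long-ranged, then $\sigma_A$ is almost surely pure for every finite $A$. If MIE is long-ranged, then $\E\tr\sigma_A^2\to0$ for squares $A$ of diverging side.
\end{lemma}

\subsection{Proofs of Lemmas~\ref{lem:cluster} and~\ref{lem:purity}}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Choose finite collars $B_i$ such that $\tau_i=\rho_{A_i}(x_{B_i})$ satisfies $\E\|\tau_i-\sigma_{A_i}\|_1\leq\epsilon$. At large separation, the sets $A_iB_i$ have disjoint lightcones, so the $\tau_i$ are independent. This proves the second claim.

Let $S=\bigcup_iA_i$ and $X=\sigma_S-\bigotimes_i\tau_i$. Given the outcomes outside $S$, reveal $x_{A_1},\dots,x_{A_m}$ in turn. The conditional law of $x_{A_i}$ is the diagonal of a conditional expectation of $\sigma_{A_i}$, and the conditioning includes $x_{B_i}$. By Jensen's inequality, its mean $\ell_1$ distance from the diagonal of $\tau_i$ is at most $\epsilon$. Telescoping gives $\E\sum_s|\braket{s|X|s}|\leq m\epsilon$.

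Now absorb independent Haar-random single-qudit unitaries on $S$ into the last layer. This preserves the law of the circuit, and conjugates $X$ by their product $Y$. The quantity $\E_Y\sum_s|\braket{s|YXY^\dagger|s}|$ is a norm on Hermitian operators, because product projectors span that space. Hence $\E\|X\|_1\leq Cm\epsilon$, with $C$ depending only on $q$ and $|S|$. Since $\epsilon$ was arbitrary, the first claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purity}]
Suppose every $\sigma_a$ is almost surely pure. Use the same invariance under single-qudit unitaries. It shows that, almost surely, contracting $\sigma_A$ with almost any product vector on $A\setminus a$ leaves an operator of rank at most one. By continuity this holds for all product vectors.

Take nonzero $\phi,\phi'$ in the support of $\sigma_A$. Their contractions with any product vector on $A\setminus a$ are parallel. So the ratio $\braket{\otimes_av_a|\phi'}/\braket{\otimes_av_a|\phi}$ does not depend on any single $v_a$. It is a rational function of the bras, and is therefore constant. Thus $\phi'\propto\phi$, and $\sigma_A$ is pure.

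Now suppose that $\E\tr\sigma_a^2=\pi<1$ for some $a$. The mean purity $\E\tr\sigma_A^2$ cannot increase when $A$ is enlarged to $A'$. To see this, purify $\sigma_{A'}$ with a reference system and measure $A'\setminus A$. The conditional reference states have the same purity as $\sigma_A$. They average to the original reference state, and purity is convex.

By Lemma~\ref{lem:cluster}, a set of $m$ well-separated translates of $a$ has mean purity arbitrarily close to $\pi^m$. Every sufficiently large square contains a translate of this set. Letting $m\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyp}: The Scrooge hypothesis for finite regions}

Fix $A$ and $\epsilon>0$. Below, $o_\epsilon(1)$ denotes a quantity that depends only on $A$ and $\epsilon$, and vanishes as $\epsilon\to0$. Choose a finite collar $B_0$ such that $\tau=\rho_A(x_{B_0})$ satisfies $\E\|\tau-\sigma_A\|_1\leq\epsilon$. We take $R$ large enough that every admissible $B$ contains $B_0$.

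Suppose first that MIE is not long-ranged. By convexity and Lemma~\ref{lem:purity},
\begin{equation}
\E\tr\rho_A(x_B)^2\geq\E\tr\tau^2\geq1-2\epsilon
\end{equation}
for large $L$. Any ensemble whose mean is nearly pure is concentrated near the leading eigenvector of that mean. Both ensembles in the theorem have mean $\rho_A(x_B)$, so their expected distance is $o_\epsilon(1)$.

Suppose now that MIE is long-ranged. By Lemma~\ref{lem:purity}, choose $l$ so that $\E\tr\sigma_{C_0}^2\leq\epsilon$ for every $l\times l$ square. By Lemma~\ref{lem:cluster}, choose $R$ so that $\E\|\sigma_{AC_0}-\sigma_A\otimes\sigma_{C_0}\|_1\leq\epsilon$ whenever $\dist(A,C_0)\geq R$.

We first show that measuring $C_0$ in a single Scrooge-random state already produces the Scrooge ensemble on $A$. Let $z$ be Gaussian with covariance $\alpha\otimes\beta$ on $AC_0$, where $\alpha$ and $\beta$ are density matrices. For a test function $f$, put $f_0=f-\Sc_\alpha(f)$, so that $|f_0|\leq1$. Then
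\begin{equation}\label{eq:selfavg}
\int\big|(\M_A\psi)(f)-\Sc_\alpha(f)\big|\,\dif\Sc_{\alpha\otimes\beta}(\psi)
=\E\Big|\sum_y\beta_{yy}\,\hat f_0(\zeta_y)\Big|,
\qquad\zeta_y=\frac{\braket{y|z}}{\sqrt{\beta_{yy}}},
\end{equation}
where terms with $\beta_{yy}=0$ are omitted.

Each $\zeta_y$ is Gaussian with covariance $\alpha$. After a phase rotation, two of them have correlation coefficient $t_{yy'}=|\beta_{yy'}|/\sqrt{\beta_{yy}\beta_{y'y'}}$. The function $\hat f_0$ is phase invariant and has mean zero, so its Hermite expansion starts at degree two. Also $\E\hat f_0(\zeta_y)^2\leq\E\|\zeta_y\|^4\leq2$. The covariance of $\hat f_0(\zeta_y)$ and $\hat f_0(\zeta_{y'})$ is therefore at most $2t_{yy'}^2$. It follows that Eq.~\eqref{eq:selfavg} is at most $\sqrt{2\tr\beta^2}$.

The test functions on $A$ can be uniformly approximated by a finite set. Using this fact and the uniform continuity of $\rho\mapsto\Sc_\rho$, we obtain
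\begin{equation}\label{eq:limitbound}
\E\int\dW(\M_A\psi,\Sc_\tau)\,\dif\Sc_{\sigma_{AC_0}}(\psi)=o_\epsilon(1).
\end{equation}
The continuity here does not depend on the dimension of $C_0$. Coupling the Gaussian vectors gives $\dW(\Sc_\rho,\Sc_{\rho'})\leq4\|\sqrt\rho-\sqrt{\rho'}\|_2\leq4\|\rho-\rho'\|_1^{1/2}$, and the integrand has an absolute Lipschitz constant.

Now fix $C_0$, and apply Theorem~\ref{thm:main} to the finite region $AB_0C_0$. After measuring $B_0$, heredity shows that $\E\,\dW(\M_A\psi_{AC_0},\Sc_\tau)$ on the torus converges to the left side of Eq.~\eqref{eq:limitbound} as $L\to\infty$.

Any admissible $B$ contains $B_0$ and avoids $AC_0$. Hence $\En^L_A(x_B)=\E[\M_A\psi_{AC_0}|U,x_B]$, and $\tau$ is determined by $U$ and $x_B$. By convexity, $\E\,\dW(\En^L_A(x_B),\Sc_\tau)=o_\epsilon(1)$ for large $L$, uniformly in $B$. Comparing means gives $\E\|\rho_A(x_B)-\tau\|_1=o_\epsilon(1)$. We may therefore replace $\Sc_\tau$ by $\Sc_{\rho_A(x_B)}$. Choosing $\epsilon$ small proves the theorem. \qed

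\subsection{Proof of Theorem~\ref{thm:cmi}: Quantization of the conditional mutual information}

When $B$ is the complement of $AC$, the CMI is an average over the projected ensemble on $AC$. The quantity averaged is the mutual information between $X_A$ and $X_C$ in the state $\psi_{AC}$, which is a continuous function of that state. By Theorem~\ref{thm:main} and Lemma~\ref{lem:cluster}, $I_\infty(A:C)$ exists and equals the average of this function over $\E\,\Sc_{\sigma_A\otimes\sigma'_C}$.

That average was computed in~\cite{ms}, and we recall the short calculation. For a Gaussian vector $z$ with covariance $\rho$, the subentropy satisfies
\begin{equation}\label{eq:subentropy}
Q(\rho)=1-\gamma-\E\,\eta(\|z\|^2).
\end{equation}
Take $\rho=\alpha\otimes\beta$. The vector $\braket{x_A|z}$ is Gaussian with covariance $\braket{x_A|\alpha|x_A}\beta$. The mean entropy of $X_A$ is therefore
\begin{equation}
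\E\,\eta(\|z\|^2)-\sum_{x_A}\E\,\eta\big(\|\braket{x_A|z}\|^2\big)=H(\operatorname{diag}\alpha)+Q(\beta)-Q(\alpha\otimes\beta).
\end{equation}
The formula for $X_C$ is symmetric. The mean joint entropy is $H(\operatorname{diag}\alpha)+H(\operatorname{diag}\beta)-Q(\alpha\otimes\beta)$. Combining the three gives Eq.~\eqref{eq:cmi}.

By Eq.~\eqref{eq:subentropy}, $Q$ vanishes on pure states. Jensen's inequality and $\eta(t)\leq t^2-t$ give $0\leq1-\gamma-Q(\rho)\leq\tr\rho^2$, a bound also noted in~\cite{ms}. The two cases of Lemma~\ref{lem:purity} now give the two cases of the theorem. \qed

Finally, apply the same limit to the entanglement entropy between the qudits $a$ and $a+u$. Its average converges to the mean entanglement under $\E\,\Sc_{\sigma_a\otimes\sigma'_a}$. A Gaussian vector with covariance $\alpha\otimes\beta$ has Schmidt rank $\min(\operatorname{rank}\alpha,\operatorname{rank}\beta)$ almost surely. The limit is therefore positive exactly when $\sigma_a$ is mixed with positive probability, as stated in the main text.

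\end{document}
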